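\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\QMA}{\mathsf{QMA}}
\newcommand{\RE}{\mathsf{RE}}
\newcommand{\MIPRE}{\mathsf{MIP}^*=\mathsf{RE}}
\newcommand{\CPME}{C^{(1)}_{0,\mathrm{PME}}}

\title{On two hardness theorems for quantum channel capacities: elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

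\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya, Mehta and Zhao proved two hardness theorems for channel capacities. Estimating the quantum capacity of a channel given by a circuit is $\QMA$-hard, even for degradable channels. Comparing the one-shot zero-error classical capacity with a threshold is $\RE$-hard when the parties share a maximally entangled state and the sender measures projectively. We give elementary proofs of both theorems at full strength. The first becomes a one-line rank bound, valid at every block length, which needs no additivity theorem. The second, originally deduced from $\MIPRE$, is obtained from Post's correspondence problem by linear algebra.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

The capacities of a channel measure how much information it can carry, and each of them is an optimisation over codes of unbounded size. For the quantum capacity, the unbounded parameter is the number of channel uses across which an input may be entangled. For entanglement-assisted zero-error communication, it is the dimension of the shared state.

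Bhattacharyya, Mehta and Zhao \cite{BMZ26} proved a hardness theorem in each setting. Both proofs control the unbounded parameter by importing a general theorem. The first uses the additivity of coherent information for degradable channels \cite{DS05}, which rests on strong subadditivity. The second uses $\MIPRE$ \cite{JNV21}. This suggests the following question.

\begin{question}\label{q:main}
Can these two hardness theorems be proved by elementary means?
\end{question}

\subsection{Main results}

We answer Question~\ref{q:main} positively. The two statements below are the main theorems of \cite{BMZ26}; our contribution is their proofs.

\subsubsection{QMA hardness}

\begin{theorem}[Informal version of Corollary~\ref{cor:qma}]\label{thm:intro-qma}
For channels $\Phi$ specified by quantum circuits, distinguishing $Q(\Phi)\ge\frac34$ from $Q(\Phi)\le\frac14$ is $\QMA$-hard. This holds even for degradable channels, and also with the one-shot quantum capacity $Q^{(1)}$ in place of the quantum capacity $Q$.
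\end{theorem}

As in \cite{BMZ26}, the capacity of the constructed channel is exactly the maximum acceptance probability of a verifier. We use only two facts about entropy: its value on a block-diagonal state, and its bound by the logarithm of the rank.

\subsubsection{Undecidability}

Let $\CPME(\Phi)$ be the number of bits that one use of a classical-to-quantum (c-q) channel $\Phi$ carries without error, when the sender encodes by measuring half of a maximally entangled state projectively.

\begin{theorem}[Informal version of Corollary~\ref{cor:re}]\label{thm:intro-re}
Deciding from a c-q channel $\Phi$ and a positive integer $t$ whether $\CPME(\Phi)\ge\log t$ is $\RE$-hard.
\end{theorem}

Beyond linear algebra, the proof uses only the textbook hardness of Post's correspondence problem.

\subsection{Technical contributions and proof ideas}

\subsubsection{Quantum capacity by counting unmeasured qubits}

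Our channel takes a witness and one data qubit. It runs the verifier and measures every qubit, sparing the data qubit only if the verifier accepts. The environment learns just the measurement outcome, which the receiver also sees. The coherent information is therefore the average entropy left after the measurement. Over any number of uses, this is at most the expected number of unmeasured qubits, which is the expected number of accepting runs. Linearity of expectation then deals with entangled inputs.

\subsubsection{Undecidability via closed walks on a torus}

We encode a pair of words by a monomial map on the three-dimensional torus, so that concatenation becomes composition. A match in Post's problem then gives a closed walk on the torus. Finite-dimensional operators can detect closed walks. Suppose that the joint eigenvalues of one commuting triple list some points, and those of a second triple list their successors. If the triples are unitarily equivalent, then the two lists differ by a permutation, whose cycles are closed walks. A calculation with $2\times2$ block matrices rewrites these operator relations as Boolean constraints, and a standard construction turns the constraints into a channel.

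\subsection{Parallel developments in undecidability}

Xiao \cite{Xia26} has since shown that the quantum capacity cannot be computed from a Choi matrix, starting from a strengthening of $\MIPRE$. That result does not cover degradable channels, whose capacity is computable. Douglas and Mghirbi \cite[Section~16.7]{DM26} obtain the analogue of Theorem~\ref{thm:intro-re} for unrestricted finite-dimensional entanglement, by combining $\MIPRE$ with a reduction of Man\v{c}inska \cite{Man26}.

Before $\MIPRE$, Slofstra \cite{Slo19} proved that the existence of a perfect finite-dimensional strategy for a nonlocal game is undecidable. His proof relies on the groups of Kharlampovich, Myasnikov and Sapir \cite{KMS17} and, as noted in \cite{DS26}, is not a reduction from the halting problem. We know of no earlier elementary proof of the $\RE$-hardness needed here.

\subsection{Discussion and outlook}

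\paragraph{Comparison with prior work on QMA hardness.}
Rosgen \cite{Ros11} already used a verifier to switch between two channels. Measuring all of the verifier's qubits is an idea of \cite{BMZ26}, and in their terminology our channel is the symmetric direct sum of complete dephasing and the identity. They use amplitude damping in place of dephasing. Their analysis computes the complement of a symmetric direct sum, shows that it inherits degradability, invokes additivity, and bounds the one-shot capacity from both sides. With dephasing, the whole channel is an isometry followed by one projective measurement, and these steps give way to the rank bound \eqref{eq:count}. The identity \eqref{eq:average} behind that bound is known; see for example \cite{GH20}.

\paragraph{Comparison with prior work on undecidability.}
The passage from graphs to channels (Theorem~\ref{thm:channel}) is essentially that of \cite{CLMW10,MR16}. The passage from constraints to graphs (Lemma~\ref{lem:graph}) follows \cite{MRV16,AMR19}. We include both proofs. The use of $\MIPRE$ is replaced by Lemmas~\ref{lem:post} and~\ref{lem:boolean}, of which the first is the main new step. It borrows the numerical encoding of words familiar from \cite{Pat70}, and an odd-order eigenvalue argument of the kind used in \cite{Slo19}. Post's problem was encoded in unitary matrices, for a different purpose, in \cite{BJKP05}. Lemma~\ref{lem:boolean} is an easy relative of Slofstra's embedding of conjugacy relations \cite{Slo19}. It uses the magic square \cite{Mer90,Per90} to force anticommutation, as in \cite{Ji13}.

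\paragraph{Scope.}
We do not obtain the constant gap in winning probability that $\MIPRE$ provides. Theorem~\ref{thm:intro-re} concerns exact zero-error codes and needs no gap, which is what makes a short proof possible.

\subsection{Outline}

Section~\ref{sec:prelim} fixes definitions. Sections~\ref{sec:qma} and~\ref{sec:re} prove Theorems~\ref{thm:intro-qma} and~\ref{thm:intro-re}, and are independent of each other.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Hilbert spaces are nonzero and finite-dimensional, logarithms are to base two, and $[n]=\{1,\dots,n\}$. We write $S$ and $H$ for the von Neumann and Shannon entropies, $\|\cdot\|$ for the operator norm, and $\T$ for the unit circle in $\C$. A PVM is a finite family of orthogonal projections, possibly zero, with sum $I$. An \textbf{observable} is a Hermitian unitary.

\subsection{Capacities and circuits}

A channel $\Phi(\rho)=\sum_jK_j\rho K_j^\dagger$ has the complementary channel
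\[
\Phi^c(\rho)=\sum_{j,k}\Tr(K_j\rho K_k^\dagger)\,\ket j\bra k .
\]
It is \textbf{degradable} if $\Phi^c=\mathcal D\circ\Phi$ for some channel $\mathcal D$. The \textbf{coherent information} $I_c(\Phi,\rho)=S(\Phi(\rho))-S(\Phi^c(\rho))$ does not depend on the choice of Kraus operators.

\begin{definition}[Quantum capacity]
Set $Q^{(1)}(\Phi)=\max_\rho I_c(\Phi,\rho)$ and $Q(\Phi)=\lim_{n\to\infty}\frac1nQ^{(1)}(\Phi^{\otimes n})$.
\end{definition}

A c-q channel sends each letter $v$ of a finite alphabet to a state $\sigma_v$. To send a message $m$, the sender measures her half of the standard maximally entangled state on $\C^d\otimes\C^d$ with a PVM $\{P^m_v\}_v$ and inputs the outcome. The receiver then holds
\begin{equation}\label{eq:received}
\rho_m=\frac1d\sum_v\sigma_v\otimes(P^m_v)^{\mathsf T}.
\end{equation}
Any other maximally entangled state gives the same states up to a fixed unitary.

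\begin{definition}[PME-assisted capacity]
$\CPME(\Phi)$ is the supremum of $\log t$ over all $d$ and all PVMs $\{P^m_v\}_v$ on $\C^d$, $m\in[t]$, for which $\rho_1,\dots,\rho_t$ are pairwise orthogonal.
\end{definition}

Circuits are built from CNOT, Hadamard and $T$ gates, preparations of $\ket0$, and discarding of qubits. These gates implement NOT and Toffoli exactly.

\subsection{Complexity theory}

A \textbf{verifier} is a circuit that discards nothing. It implements an isometry $W$ from a witness register to $\ell$ qubits, and accepts if a measurement of the first qubit gives $1$. It thus accepts a witness $\sigma$ with probability $\Tr(M\sigma)$, where $M=W^\dagger(\proj1\otimes I)W$. Its maximum acceptance probability is $\|M\|$.

A promise problem is in $\QMA$ if a polynomial-time algorithm maps its yes-instances to verifiers with $\|M\|\ge\frac34$ and its no-instances to verifiers with $\|M\|\le\frac14$. The class $\RE$ consists of the recursively enumerable languages. Hardness refers to many-one reductions, polynomial-time for $\QMA$ and computable for $\RE$.

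An instance of \textbf{Post's correspondence problem} is a list $(x_1,y_1),\dots,(x_k,y_k)$ of pairs of nonempty binary words. A \textbf{match} is a sequence $i_1,\dots,i_N\in[k]$, with $N\ge1$, such that $x_{i_1}\cdots x_{i_N}=y_{i_1}\cdots y_{i_N}$.

\begin{theorem}[{\cite{Pos46}; see \cite[Section~5.2]{Sip13}}]\label{thm:pcp}
Deciding whether an instance of Post's correspondence problem has a match is $\RE$-hard.
\end{theorem}

\subsection{Quantum independence number and constraint systems}

For vertices of a finite simple graph $G$, write $v\simeq w$ if they are equal or adjacent. We use the usual operator form of the \textbf{quantum independence number} \cite{MR16}: $\alpha_q(G)$ is the largest $t$ for which there are PVMs $\{P^m_v\}_{v\in V(G)}$, $m\in[t]$, on a common space with
\begin{equation}\label{eq:indep}
P^m_vP^{m'}_w=0\qquad\text{whenever $m\ne m'$ and $v\simeq w$.}
\end{equation}

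A \textbf{constraint system} \cite{CM14} has finitely many variables and finitely many constraints $(C,R)$, where $C$ is a set of variables and $R\subseteq\{\pm1\}^C$ is nonempty. A \textbf{solution} assigns observables on a common space to the variables so that, for each constraint $(C,R)$, those in $C$ commute and have all their joint eigenvalues in $R$.

One constraint can say that two variables commute, or are equal, or are opposite. One constraint can also make a new variable equal to a given $\pm1$-valued function of commuting variables, such as their product. We therefore use such functions as variables.

\section{Estimating the quantum capacity is QMA-hard}\label{sec:qma}

Fix a verifier, with $W$, $\ell$ and $M$ as above.

\begin{definition}\label{def:channel}
The channel $\Phi_W$ takes a witness and one data qubit. It applies $W$ to the witness and measures the resulting $\ell$ qubits in the computational basis, obtaining $z$. If $z_1=0$, it also measures the data qubit. It outputs all $\ell+1$ qubits. Thus its Kraus operators are $K_j=\Pi_j(W\otimes I)$, where the PVM $\{\Pi_j\}$ consists of
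\[
\proj z\otimes I\quad(z_1=1)\qquad\text{and}\qquad\proj z\otimes\proj b\quad(z_1=0,\ b\in\{0,1\}).
\]
Accepting outcomes have rank two, and rejecting outcomes have rank one.
\end{definition}

\begin{remark}\label{rem:circuit}
An exact circuit for $\Phi_W$ can be written down in polynomial time. After $W$, use $\ell$ CNOT gates and one Toffoli gate with a negated control to perform $\ket{z,b}\mapsto\ket{z,b}\ket{z,(1-z_1)b}$. Then discard the new register.
\end{remark}

\begin{theorem}\label{thm:capacity}
The channel $\Phi_W$ is degradable, and $Q^{(1)}(\Phi_W^{\otimes n})=n\|M\|$ for all $n\ge1$. In particular, $Q(\Phi_W)=Q^{(1)}(\Phi_W)=\|M\|$.
\end{theorem}

\begin{proof}
For an input $\rho$, write $K_j\rho K_j^\dagger=p_j\rho_j$, where $p_j$ is the probability of outcome $j$ and $\rho_j$ is a state supported in the range of $\Pi_j$. These ranges are orthogonal, so $\Phi_W^c(\rho)=\sum_jp_j\proj j$. The receiver obtains this state by measuring $\{\Pi_j\}$, which proves degradability. Orthogonality also gives $S(\Phi_W(\rho))=H(p)+\sum_jp_jS(\rho_j)$. Subtracting $S(\Phi_W^c(\rho))=H(p)$, we get
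\begin{equation}\label{eq:average}
I_c(\Phi_W,\rho)=\sum_jp_jS(\rho_j).
\end{equation}

The same calculation applies to $\Phi_W^{\otimes n}$, with the projections $\Pi_{j_1}\otimes\dots\otimes\Pi_{j_n}$. If $k$ of the $n$ runs accept, this projection has rank $2^k$, so the post-measurement state has entropy at most $k$. Hence every input $\rho$, with marginals $\sigma_1,\dots,\sigma_n$ on the witness registers, satisfies
\begin{equation}\label{eq:count}
I_c(\Phi_W^{\otimes n},\rho)\le\mathbb E[\text{number of accepting runs}]=\sum_{i=1}^n\Tr(M\sigma_i)\le n\|M\|.
\end{equation}
Now take the product input in which every witness is a top eigenvector of $M$ and every data qubit is maximally mixed. The $k$ unmeasured qubits stay maximally mixed, so both inequalities in \eqref{eq:count} are equalities.
\end{proof}

\begin{corollary}\label{cor:qma}
It is $\QMA$-hard to distinguish $Q(\Phi)\ge\frac34$ from $Q(\Phi)\le\frac14$, given a circuit for a degradable channel $\Phi$. The same holds for $Q^{(1)}$.
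\end{corollary}

\begin{proof}
Map an instance of a problem in $\QMA$ to its verifier, and then to the circuit of Remark~\ref{rem:circuit}. By Theorem~\ref{thm:capacity}, the channel is degradable and both capacities equal $\|M\|$.
\end{proof}

\section{The PME-assisted one-shot zero-error capacity is uncomputable}\label{sec:re}

This section proves the following two theorems.

\begin{theorem}\label{thm:channel}
From a graph $G$ one can compute a c-q channel $\Phi_G$, with rational diagonal output states, such that $\CPME(\Phi_G)=\log\alpha_q(G)$.
\end{theorem}

\begin{theorem}\label{thm:alpha}
Deciding from $G$ and $t$ whether $\alpha_q(G)\ge t$ is $\RE$-hard.
\end{theorem}

Together they give the undecidability result.

\begin{corollary}\label{cor:re}
Deciding from a c-q channel $\Phi$ and a positive integer $t$ whether $\CPME(\Phi)\ge\log t$ is $\RE$-hard, even when the output states are rational diagonal matrices.
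\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
On input $v\in V(G)$, let $\Phi_G$ output a uniformly random element of the set consisting of $v$ and the edges at $v$. Then $\Tr(\sigma_v\sigma_w)>0$ exactly when $v\simeq w$. By \eqref{eq:received},
\[
\Tr(\rho_m\rho_{m'})=\frac1{d^2}\sum_{v,w}\Tr(\sigma_v\sigma_w)\Tr(P^m_vP^{m'}_w).
\]
Every term is nonnegative, and projections $P,P'$ satisfy $\Tr(PP')=0$ only if $PP'=0$. So the states $\rho_m$ are pairwise orthogonal exactly when \eqref{eq:indep} holds.
\end{proof}

Theorem~\ref{thm:alpha} is proved by three reductions, starting from Post's problem.

\subsection{From Post's problem to unitary systems}

\begin{definition}
A \textbf{unitary system} has finitely many unknown unitaries, one unknown PVM $\{E_m\}$, and finitely many relations $gE=E$. In each relation, $E$ is $I$ or some $E_m$, and $g$ is a product of unknown unitaries, their inverses, operators $2E_m-I$, and $-I$. The system is \textbf{solvable} if the relations can be satisfied on a nonzero finite-dimensional space.
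\end{definition}

Relations $gE=g'E$ can be put in this form. In particular, so can commutation relations between any of the unknowns.

\begin{lemma}\label{lem:post}
From an instance of Post's correspondence problem one can compute a unitary system that is solvable if and only if the instance has a match.
\end{lemma}

\begin{proof}
For a binary word $x=b_0\cdots b_{n-1}$ of length $|x|=n$, let $\langle x\rangle=\sum_jb_j2^j$. For words $x,y$, define a map on $\T^3$ by
\[
F_{x,y}(p,q,r)=\big(p^{2^{|x|}},\ q^{2^{|y|}},\ r\,p^{\langle x\rangle}q^{-\langle y\rangle}\big).
\]
Since $\langle xx'\rangle=\langle x\rangle+2^{|x|}\langle x'\rangle$, we have $F_{x',y'}\circ F_{x,y}=F_{xx',yy'}$. Put $\tau=(-1,-1,1)$. Then
\begin{equation}\label{eq:test}
F_{x,y}(\omega,\omega,1)=\tau\quad\Longleftrightarrow\quad x=y\ \text{ and }\ \omega^{2^{|x|}}=-1.
\end{equation}
Indeed, the first two coordinates on the left say that $\omega$ has order $2^{|x|+1}=2^{|y|+1}$. The third says that this order divides $\langle x\rangle-\langle y\rangle$, which must then be zero. The converse is immediate.

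Write $F_i=F_{x_i,y_i}$. We allow two kinds of \emph{move} from $s\in\T^3$ to $s'\in\T^3$:
\begin{itemize}
\item a \emph{step}, in which $s'=F_i(s)$ for some $i$;
\item a \emph{restart}, in which $F_i(s)=\tau$ for some $i$, and $s'=(\omega,\omega,1)$ for some $\omega$.
\end{itemize}
The unknowns of the system are two triples of unitaries $A=(A_1,A_2,A_3)$ and $B=(B_1,B_2,B_3)$, two unitaries $U,U'$, and a PVM $\{E_i,E_i':i\in[k]\}$. Its relations, read coordinatewise and for all $i\in[k]$, are:
\begin{enumerate}
\item[(R1)] the entries of $A$ and $B$ and the elements of the PVM all commute;
\item[(R2)] $BE_i=F_i(A)E_i$, \quad $F_i(A)E_i'=\tau E_i'$, \quad $BE_i'=(B_1,B_1,I)E_i'$;
\item[(R3)] $UAU^\dagger=B$;
\item[(R4)] $U'A_1U'^\dagger=-A_1$.
\end{enumerate}

\emph{A solution gives a match.} Choose a joint eigenbasis for the operators in (R1). Let $s_n,s_n'\in\T^3$ be the eigenvalues of $A,B$ on the $n$th basis vector. This vector lies in the range of some $E_i$ or $E_i'$, so $s_n\to s_n'$ is a move by (R2). By (R3), there is a permutation $\pi$ with $s_n'=s_{\pi(n)}$ for all $n$. Following the cycles of $\pi$, we see that every $s_n$ lies on a closed walk of one or more moves.

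The numbers $\lambda$ and $-\lambda$ cannot both be roots of unity of odd order. So by (R4), some $s_n$ has a first coordinate $\lambda$ that is not such a root. Its closed walk contains a restart, since a closed walk of steps alone would give $\lambda^{2^L-1}=1$ for some $L\ge1$. Follow the walk from just after this restart until it next restarts. This yields
\[
F_{i_N}\circ\dots\circ F_{i_1}(\omega,\omega,1)=\tau
\]
for some $\omega$ and some $N\ge1$. By \eqref{eq:test}, $i_1,\dots,i_N$ is a match.

\emph{A match gives a solution.} Let $i_1,\dots,i_N$ be a match whose common word has length $L$. Take an orthonormal basis $\ket{j,\omega}$ indexed by $0\le j<N$ and the solutions of $\omega^{2^L}=-1$. On $\ket{j,\omega}$, let $A$ have eigenvalue
\[
s_{j,\omega}=F_{i_j}\circ\dots\circ F_{i_1}(\omega,\omega,1),\qquad\text{where } s_{0,\omega}=(\omega,\omega,1),
\]
and let $B$ have eigenvalue $s_{(j+1)\bmod N,\,\omega}$. Put this vector in the range of $E_{i_{j+1}}$ if $j<N-1$, and of $E'_{i_N}$ if $j=N-1$. Then (R1) is clear, (R2) holds by \eqref{eq:test}, and a cyclic shift of $j$ gives (R3). For fixed $j$, the eigenvalue of $A_1$ is $\omega^{2^l}$ with $l=|x_{i_1}\cdots x_{i_j}|<L$. Multiplying $\omega$ by a primitive $2^{l+1}$th root of unity permutes the solutions of $\omega^{2^L}=-1$ and negates this eigenvalue. These permutations, one for each $j$, define a unitary $U'$ satisfying (R4).
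\end{proof}

\subsection{From unitary systems to constraint systems}

\begin{lemma}\label{lem:boolean}
From a unitary system one can compute a constraint system that has a solution if and only if the unitary system is solvable.
\end{lemma}

\begin{proof}
First replace each unknown unitary by a product of two unknown observables. This does not affect solvability. Indeed, the direct sum of a solution and its complex conjugate is a solution. For a unitary $u$, comparing eigenvalues shows that $u\oplus\bar u$ is unitarily equivalent to
\[
\begin{pmatrix}u&0\\0&u^\dagger\end{pmatrix}=\begin{pmatrix}0&u\\u^\dagger&0\end{pmatrix}\begin{pmatrix}0&I\\I&0\end{pmatrix},
\]
so it is a product of two observables.

Take as variables these observables, two more constrained to equal $I$ and $-I$, and the observables $2E_m-I$, constrained so that exactly one has the value $+1$. It remains to express relations $a_1\cdots a_nE=E$, where $a_1,\dots,a_n$ and $2E-I$ are variables that need not commute. We build this up in three steps.

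\emph{Step 1: adding a qubit.} Add variables $X,Z,X',Z'$ that commute with all old variables. Require that $X$ and $Z$ each commute with $X'$ and $Z'$, that $XX'$ commute with $ZZ'$, that $XZ'$ commute with $ZX'$, and that
\[
(XX')(ZZ')=-(XZ')(ZX').
\]
These are the magic square constraints. They are satisfied by tensoring the space with two qubits and using their Pauli matrices. Conversely, the displayed equation forces $X'Z'=-Z'X'$, and the commutation of $XX'$ with $ZZ'$ then forces $XZ=-ZX$. So in any solution we may write
\[
X=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad Z=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
Each old variable then has the form $\diag(a,a)$, and we keep calling it $a$. The observables $\diag(a,I)$ and $\diag(I,a)$ are functions of the commuting pair $Z,a$, so we may use them as variables.

\emph{Step 2: conjugating.} Given variables $a,b$, we can make a new variable $c$ equal to $aba$. Add $c$, then add a qubit, and require that
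\[
Xa=\begin{pmatrix}0&a\\a&0\end{pmatrix}\quad\text{commute with}\quad\diag(b,I)\diag(I,c)=\begin{pmatrix}b&0\\0&c\end{pmatrix}.
\]
This says that $ac=ba$ and $ab=ca$, which is equivalent to $c=aba$.

\emph{Step 3: imposing $gE=E$ for $g=a_1\cdots a_n$.} Add a qubit. The observable
\[
h=EX+(I-E)=\begin{pmatrix}I-E&E\\E&I-E\end{pmatrix}
\]
is a function of the commuting pair $X,\,2E-I$. Using Step 2, conjugate it successively by $\diag(a_n,I),\dots,\diag(a_1,I)$. This produces a variable equal to
\[
\begin{pmatrix}I-gEg^\dagger&gE\\Eg^\dagger&I-E\end{pmatrix}.
\]
Require it to equal $h$. This holds if and only if $gE=E$.

Apply Step 3 to each relation. Any solution of the resulting constraint system satisfies all the relations. Conversely, observables satisfying the relations extend through each step, because tensoring the old variables with an identity preserves all relations and all earlier constraints.
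\end{proof}

\subsection{From constraint systems to graphs}

\begin{lemma}\label{lem:graph}
Consider a constraint system with constraints $(C_j,R_j)$, $j\in[t]$. Let $G$ have vertices $(j,f)$ with $f\in R_j$, two vertices being adjacent if they give different values to a common variable. The system has a solution if and only if $\alpha_q(G)\ge t$.
\end{lemma}

\begin{proof}
Given a solution, let $P^j_{(j,f)}$ project onto the joint eigenspace of the variables in $C_j$ with eigenvalue $f$, and let $P^j_v=0$ for all other vertices $v$. Each vertex is used by at most one of these PVMs. Projections at adjacent vertices lie in opposite eigenspaces of some observable. Hence \eqref{eq:indep} holds.

Conversely, given $t$ PVMs satisfying \eqref{eq:indep}, put $P_v=\sum_mP^m_v$. The summands are mutually orthogonal, so $P_v$ is a projection. For adjacent $v,w$ we have $P_vP_w=0$: the terms with $m\ne m'$ vanish by \eqref{eq:indep}, and the others are products of distinct elements of one PVM. The vertices with a given $j$ form a clique, so each of the $t$ operators $\sum_fP_{(j,f)}$ is a projection. These operators add up to $tI$, and therefore each equals $I$.

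For a variable $a\in C_j$, define the observable $a_j=\sum_ff(a)P_{(j,f)}$. These observables satisfy the $j$th constraint. If also $a\in C_{j'}$, then
\[
a_ja_{j'}=\sum_{f,f'}f(a)f'(a)P_{(j,f)}P_{(j',f')}=\sum_{f,f'}P_{(j,f)}P_{(j',f')}=I,
\]
because the terms with $f(a)\ne f'(a)$ vanish. So $a_j$ does not depend on $j$. Assigning it to $a$, and $I$ to any unconstrained variable, gives a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Lemmas~\ref{lem:post}, \ref{lem:boolean} and~\ref{lem:graph} compute, from an instance of Post's problem, a pair $(G,t)$ such that $\alpha_q(G)\ge t$ exactly when the instance has a match. Theorem~\ref{thm:pcp} completes the proof.
\end{proof}

\end{document}
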